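# The exact order of a derivative-free Levenberg–Marquardt method without geometry steps for underdetermined nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Levenberg–Marquardt method that interpolates $q<n$ equations linearly at its last $n+1$ points and never repairs the interpolation set. The solutions are not isolated, and the general position hypothesis of secant theory cannot hold. Suppose that the system is analytic near an interior solution, where its Jacobian has full rank and its second derivative satisfies an explicit generic condition. Draw the first iterate at random within $O(\varepsilon)$ of the nearby solutions, and draw the other $n$ points around it with graded radii between $\varepsilon^{1/2}$ and $\varepsilon^{1/3}$. We prove that, for small $\varepsilon$, the method converges with probability at least $1-\varepsilon^c$. It uses one evaluation per iteration, and its order is exactly the positive root of
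$$(t-1)(t^n+1)=1+t^{-q}.$$
This exceeds the classical secant order in $n$ variables, although the models are not uniformly fully linear. The tangential directions of the steps approach a cycle of length $n+q$.

*Keywords:* derivative-free optimization, Levenberg–Marquardt method, secant method, nonisolated solutions, poisedness, order of convergence

*2020 MSC:* 65H10, 65K05, 90C56

## 1. Introduction

This paper concerns the solution, from function values alone, of
$$(P)\qquad F(x)=0,\qquad x\in\Omega=\{x\mid Ax\ge b\},$$
where $F:\mathbf R^n\to\mathbf R^q$ and $1\le q<n$. We work near a solution in the interior of $\Omega$. Systems of this kind arise in continuation methods and in restoring feasibility for equality constrained problems.

When derivatives are available, nonisolated solutions are well understood. Minimum norm Newton steps go back to Ben-Israel [2]. Yamashita and Fukushima [17] proved quadratic convergence of the Levenberg–Marquardt method under a local error bound. Derivative-free counterparts were studied by Zhang and Conn [18] and, for $(P)$, by Wang and Zhu [15]. The method of [15] exchanges the farthest interpolation point for the new iterate. It also restores $\Lambda$-poisedness in a ball that shrinks with a stationarity measure, so a single iteration may require a completely new sample.

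It is natural to ask what the exchange achieves without the restoration. For minimization, Fasano, Morales and Nocedal [8] observed good performance without geometry steps, and Scheinberg and Toint [13] showed that ignoring geometry can cause failure. The methods of Cartis and Roberts [4] and of Chaudhry, Scheinberg and Sun [5] retain geometry corrections.

For square systems and linear models, the bare exchange is the sequential secant method of Wolfe [16]. If the steps remain uniformly linearly independent, its R-order is at least the positive root $\tau_n$ of $t^{n+1}=t^n+1$ [12, Chapter 11]. Gragg and Stewart [10] and Chupin et al. [6] modify iterations of this type to control linear dependence. For underdetermined systems, Walker and Watson [14] and Martínez [11] analyzed least-change updates. Their arguments use a bounded deterioration property that interpolation matrices do not have.

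If $q<n$, the loss of linear independence is unavoidable. Accurate models produce steps almost normal to the solution set, and the normal space has dimension only $q$. We show that the method has its own remedy. An error in the model tilts the step towards the tangent direction in which that error lies, and the tilt supplies information to later models. If $e_k$ is the length of step $k$ and $\theta_k$ is its tilt, then on a logarithmic scale
$$\theta_k\theta_{k-n}\approx e_{k-n},\qquad e_{k+1}\approx e_k\theta_k\theta_{k-q}. \tag{1.1}$$
Theorem 5.5 establishes the resulting order for all $1\le q<n$. It requires analyticity, full rank, a generic curvature condition and the random initialization of Section 3. To our knowledge, it is the first convergence theorem for this unsafeguarded iteration at nonisolated solutions.

Section 2 introduces the models and shows that general position fails. Section 3 states the algorithm. Section 4 derives (1.1), and Section 5 shows that it persists with high probability. Section 6 gives examples.

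**Notation.** Norms are Euclidean or spectral, $B(x,r)$ is a closed ball, $X^*$ is the solution set of $(P)$, and $m=n-q$. The superscript $T$ means transposition without conjugation, also for complex matrices.

## 2. Model properties

Given points $x_{-n},\dots,x_{-1},x_0,x_1,\dots$, let $Y_k=\{x_{k-n},\dots,x_k\}$ and let $\Delta_k$ be its diameter. Put
$$s_i=x_0-x_i\quad(i<0),\qquad s_i=x_{i+1}-x_i\quad(i\ge0).$$
The set $Y_k$ is affinely independent exactly when $s_{k-n},\dots,s_{k-1}$ are linearly independent. The Jacobian $B_k$ of the affine interpolant of $F$ on $Y_k$ is then determined by
$$B_ks_i=F(x_i+s_i)-F(x_i),\qquad k-n\le i<k. \tag{2.1}$$
For a fixed $\zeta\ge0$, the Levenberg–Marquardt step is
$$s_k=-B_k^T(B_kB_k^T+\mu_kI)^{-1}F(x_k),\qquad \mu_k=\zeta F(x_k)^TF(x_k). \tag{2.2}$$
The choice $\zeta=0$ gives the minimum norm secant step.

**Definition 2.1** Let
$$\Gamma_k=\left|\det\left[\frac{s_{k-n}}{\|s_{k-n}\|},\dots,\frac{s_{k-1}}{\|s_{k-1}\|}\right]\right|.$$
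The iterates are *uniformly in general position* if $\liminf_k\Gamma_k>0$.

**Proposition 2.1** Suppose that an infinite sequence generated by (2.1)–(2.2) converges to a point $x_\infty$, that $F$ is $C^1$ near $x_\infty$, and that $\operatorname{rank}F'(x_\infty)=q<n$. Then the iterates are not uniformly in general position.

**Proof** By (2.1), $(B_k-F'(x_\infty))s_i/\|s_i\|\to0$ for $k-n\le i<k$. If $\liminf\Gamma_k>0$, it follows that $B_k\to F'(x_\infty)$. Since $s_k\in\operatorname{range}B_k^T$, the distance from $s_k/\|s_k\|$ to the $q$-dimensional space $\operatorname{range}F'(x_\infty)^T$ tends to zero. Thus $\Gamma_k\to0$, a contradiction. $\square$

The following assumptions are in force from here through Theorem 5.5.

**Assumption 2.1** The map $F$ is real analytic near a solution $x^*\in\operatorname{int}\Omega$, and $J=F'(x^*)$ has rank $q<n$.

**Assumption 2.2** For some $v\in\operatorname{range}J^T$, the linear map $y\mapsto F''(x^*)[v,J^Ty]$ is nonsingular on $\mathbf R^q$.

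Assumption 2.2 excludes a proper algebraic set of second derivatives. For a single equation $f=0$, it says that $\nabla f^T\nabla^2f\,\nabla f\ne0$ at $x^*$.

For $x$ near $x^*$, set $M=(F'F'^T)^{1/2}$ and $N=F'^TM^{-1}$. Let the columns of $V(x)$ be an analytic orthonormal basis of $\ker F'(x)$. Then $R=[N,V]$ is orthogonal and $F'=MN^T$. For $u\in\mathbf R^q$ and $w\in\mathbf R^m$, define
$$H_x(u,w)=\tfrac12M(x)^{-1}F''(x)[N(x)u+V(x)w]^2,\qquad Q_x(u)=H_x(u,0).$$
These functions and identities extend holomorphically to a complex neighborhood of $x^*$.

Assumption 2.2 means that $\det Q_{x^*}'(u)\not\equiv0$. Hence the image of $Q_{x^*}$ contains an open set. In particular, substituting $Q_{x^*}(u)$ for a vector variable of a nonzero polynomial gives a nonzero polynomial.

## 3. The algorithm

**Initialization Step**

Choose $\zeta\ge0$, an approximate solution $\hat x$, a positive number $\varepsilon\ge\operatorname{dist}(\hat x,X^*)$, and exponents
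$$\tfrac13\le\alpha_0<\alpha_1<\dots<\alpha_{n-1}\le\tfrac12. \tag{3.1}$$
Draw $x_0$ uniformly from $B(\hat x,\varepsilon)$. Then draw $x_{j-n}$ uniformly from $B(x_0,\varepsilon^{\alpha_j})$, independently for $j=0,\dots,n-1$. Evaluate $F$ on $Y_0$ and set $k=0$.

**Main Step**

1. Compute $B_k$ from (2.1).
2. Compute $s_k$ from (2.2) and put $x_{k+1}=x_k+s_k$.
3. Evaluate $F(x_{k+1})$, discard $x_{k-n}$, increase $k$ by one, and go to 1.

The algorithm breaks down if either linear system is singular or a point leaves $\operatorname{int}\Omega$.

**Remark 1** Assumption 2.1 implies that $\operatorname{dist}(x,X^*)=O(\|F(x)\|)$ near $x^*$. Thus $\varepsilon=\|F(\hat x)\|^{1/2}$ is admissible for every nonsolution $\hat x$ close enough to $x^*$. No randomness is used after the initialization.

## 4. Model properties and error estimates

We begin with the linear recurrence behind (1.1).

**Lemma 4.1** The function $\varphi(t)=(t-1)(t^n+1)-1-t^{-q}$ has exactly one positive zero $\tau$. This zero is simple, all other complex zeros have smaller modulus, and $\tau>\tau_n>2^{1/(n+1)}$.

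**Proof** The function is negative on $(0,1]$, has positive derivative on $[1,\infty)$, and tends to infinity. Also, $\varphi(\tau_n)=\tau_n^{-n}-\tau_n^{-q}<0$ and $\tau_n^{n+1}=\tau_n^n+1>2$.

Let $t=e^{2(a+\mathrm i\phi)}$ with $|t|\ge\tau$ and $\sin\phi\ne0$. Put $S=\sin^2n\phi$. Since $S\le n^2\sin^2\phi$ and $n\sinh a<\sinh na$,
$$\begin{aligned}
\frac{|t-1|^2|t^n+1|^2}{(|t|-1)^2(|t|^n+1)^2}
&=\Big(1+\frac{\sin^2\phi}{\sinh^2a}\Big)\Big(1-\frac S{\cosh^2na}\Big)\\
&>\Big(1+\frac S{\sinh^2na}\Big)\Big(1-\frac S{\cosh^2na}\Big)
=1+\frac{S(1-S)}{\sinh^2na\,\cosh^2na}\ge1.
\end{aligned}$$
As $\varphi(|t|)\ge0$, we obtain $|t-1||t^n+1|>1+|t|^{-q}\ge|1+t^{-q}|$. $\square$

Fix a number $\nu$ with
$$2^{1/(n+1)}<\nu<\tau. \tag{4.1}$$
Put $\alpha_k=0$ for $k<0$, and extend (3.1) by
$$\beta_k=\alpha_k+\alpha_{k+n}\ \ (k\ge-n),\qquad\beta_0=1,\qquad\beta_{k+1}=\beta_k+\alpha_k+\alpha_{k-q}\ \ (k\ge0). \tag{4.2}$$

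**Lemma 4.2**

(a) Let $a_k=b_k=0$ for $k<0$, let $|b_0|\le\lambda$, and suppose that for $0\le k<k'$
$$|a_k+a_{k-n}-b_{k-n}|\le\lambda\nu^k,\qquad|b_{k+1}-b_k-a_k-a_{k-q}|\le\lambda\nu^k.$$
Then $|a_k|+|b_{k+1}|\le C\lambda\tau^k$ in this range, where $C$ depends only on $n,q,\nu$. If $k'=\infty$, then $a_k/\tau^k$ converges.

(b) The ratio $\alpha_k/\tau^k$ has a positive limit. There is $c_0>0$ such that $\alpha_k-\alpha_{k-1}\ge c_0\tau^k$ for all $k\ge0$.

**Proof** (a) If $k'$ is finite, continue the sequences with zero defects. Their generating functions satisfy
$$(1+z^n)\hat a-z^n\hat b=f_1,\qquad(1-z)\hat b-z(1+z^q)\hat a=f_2,$$
where the coefficients of $f_1$ and $f_2$ are $O(\lambda\nu^k)$. The determinant of this system is $z^{n+1}\varphi(1/z)$. By Lemma 4.1, the Taylor coefficients of its reciprocal are $(\text{const}+o(1))\tau^k$. Since $\nu<\tau$, both assertions follow by convolution.

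(b) We claim that
$$0<\alpha_{k+1}-\alpha_k<\alpha_k+\alpha_{k-q}\qquad(k\ge0).$$
For $k<n$, this follows from (3.1) and $\alpha_n=1-\alpha_0\in(\frac12,\frac23]$. For $k\ge n$, (4.2) gives
$$\alpha_{k+1}-\alpha_k=(\alpha_{k-n}+\alpha_{k-n-q})-(\alpha_{k-n+1}-\alpha_{k-n}),$$
and the claim follows by induction.

As in (a), $\sum_{k\ge0}\alpha_kz^k$ is a rational function with denominator $z^{n+1}\varphi(1/z)$. Its coefficients are positive and increasing. By Pringsheim's theorem it has a positive pole, which must be $1/\tau$. Lemma 4.1 now gives a positive limit for $\alpha_k/\tau^k$. The numbers $(\alpha_k-\alpha_{k-1})/\tau^k$ are therefore positive and have a positive limit. $\square$

For a small parameter $\kappa>0$, put
$$\delta_k=\varepsilon^{\kappa\nu^k},\qquad\eta_k=\varepsilon^{c_0\tau^{k-n}/4}.$$
The numbers $\delta_k$ will bound certain determinants from below, and the $\eta_k$ will bound neglected terms. Constants $C$ and constants in $O(\cdot)$ are independent of $k,\kappa,\varepsilon$ and of $\hat x$ near $x^*$. For any given $C$, taking first $\kappa$ and then $\varepsilon$ small ensures that
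$$\delta_k\le1/C,\qquad\eta_k\le\delta_k^{\,C}\qquad\text{for all }k\ge0. \tag{4.3}$$
We use (4.3) freely, for finitely many values of $C$.

Let $\bar x$ be a solution nearest to $\hat x$. For $-n\le i<0$, define
$$e_i=\varepsilon^{\alpha_{i+n}},\qquad\theta_i=1,\qquad(u_i,w_i)=R(\bar x)^Ts_i/e_i. \tag{4.4}$$
For $i\ge0$, define positive numbers $e_i,\theta_i$ and unit vectors $u_i\in\mathbf R^q$, $w_i\in\mathbf R^m$ by
$$e_iu_i=-M(x_i)^{-1}F(x_i),\qquad e_i\theta_iw_i=V(x_i)^Ts_i. \tag{4.5}$$
The right sides will be nonzero on the runs considered. Write
$$\rho_i=e_i/\theta_i,\qquad D_j=\det[u_j,\dots,u_{j+q-1}],\qquad W_j=\det[w_j,\dots,w_{j+m-1}].$$

After rescaling, the matrix of (2.1) will be close to the following matrix $Z_k$. For $k<q$ and for $k\ge q$, respectively,
$$Z_k=\begin{bmatrix}u_{k-n}\cdots u_{-1}&u_0\cdots u_{k-1}\\ w_{k-n}\cdots w_{-1}&0\end{bmatrix},\qquad
Z_k=\begin{bmatrix}0&u_{k-q}&u_{k-q+1}\cdots u_{k-1}\\ w_{k-n}\cdots w_{k-q-1}&w_{k-q}&0\end{bmatrix}.$$
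Let $d_k=|\det Z_k|$. Let $(p_k^T,g_k^T)$ be the first row of $Z_k^{-1}$, with $p_k\in\mathbf R^q$ and $g_k\in\mathbf R^m$. For $k\ge q$,
$$d_k=|W_{k-n}D_{k-q}|,\qquad g_k^Tw_{k-n}=1,\qquad g_k^Tw_i=0\quad(k-n<i<k-q). \tag{4.6}$$
For every $k\ge0$, we have $d_k\le1$ and
$$|p_k^Tu_k|=d_{k+1}/d_k. \tag{4.7}$$
For $k<q$, (4.7) is Cramer's rule. For $k\ge q$, use $p_k^Tu_{k-q}=-g_k^Tw_{k-q}=\pm W_{k-n+1}/W_{k-n}$ together with $p_k^Tu_i=0$ for $k-q<i<k$.

Finally, set
$$h_k=H_{x_k}(u_{k-n},w_{k-n})\quad(k<n),\qquad h_k=Q_{x_k}(u_{k-n})\quad(k\ge n).$$
Let $h_k'$ be the derivative of this expression with respect to $u_{k-n}$.

**Definition 4.1** Iteration $k$ is *regular* if each of the five numbers
$$d_k,\quad d_{k+1},\quad\|g_k\|,\quad|h_k^Tu_k|,\quad|\det h_k'| \tag{4.8}$$
is at least $\delta_k$. These numbers are determined before $s_k$ is computed. Let $\mathcal G_k$ be the event that $e_0\ge\delta_0\varepsilon$ and that iterations $0,\dots,k-1$ are regular.

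The next lemma describes one iteration. It allows complex points, which we shall need for Cauchy estimates.

**Lemma 4.3** Let $x_{-n},\dots,x_k\in\mathbf C^n$, with $x_i=\bar x+O(\varepsilon)$ for $0\le i\le k$. Let (4.4)–(4.5) hold with positive numbers $e_i,\theta_i$ and with vectors $u_i,w_i$ of norm at most 2. Suppose that $d_k\ge\delta_k/2$, that
$$\begin{gathered}
\theta_i\le\eta_k^2\theta_{i-1}\le\eta_k^2\quad(\max\{0,k-n\}\le i<k),\\
\rho_i\le\eta_k\rho_{i-1}\quad(k-n<i<k),\qquad e_i\le\eta_ke_{i-1}\quad(k-n<i\le k),\\
\rho_{k-n}\le\eta_k\theta_{k-q},\qquad e_k\le\eta_k\rho_{k-n}\theta_{k-q},
\end{gathered} \tag{4.9}$$
and that
$$\|N(x_i)^Ts_i-e_iu_i\|\le e_i\theta_i^{1/2}\qquad(0\le i<k). \tag{4.10}$$
Then $B_k$ and $s_k$ are well defined, and
$$N(x_k)^Ts_k=e_k\big(u_k+O(\rho_{k-n}/\delta_k)\big), \tag{4.11}$$
$$V(x_k)^Ts_k=-e_k\rho_{k-n}\big((h_k^Tu_k)g_k+O(\eta_k\delta_k^{-2})\big), \tag{4.12}$$
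$$M(x_{k+1})^{-1}F(x_{k+1})=e_k\rho_{k-n}\theta_{k-q}\big((p_k^Tu_k)h_k+O(\eta_k\delta_k^{-2})\big). \tag{4.13}$$

**Proof** Write $\eta=\eta_k$, $\delta=\delta_k$ and $\rho=\rho_{k-n}$, and evaluate $M$ and $R$ at $x_k$. Let $k-n\le i<k$. By (4.9) and (4.10), $e_i\le\rho_i\le\eta$ and $s_i=O(e_i)$. The frame used to define $u_i,w_i$ differs from $R$ by $O(e_i)=O(\eta\theta_i)$. Hence
$$z_i:=R^Ts_i/e_i=\big(u_i+O(\eta),\ \theta_i(w_i+O(\eta))\big).$$

Write $M^{-1}(B_k-F'(x_k))R=[E_1,E_2]$, where $E_1$ has $q$ columns. Since $x_i+s_i-x_k=O(\eta e_i)$, Taylor's formula at $x_k$ turns (2.1) into
$$[E_1,E_2]z_i=-e_i\big(H_{x_k}(z_i)+O(\eta)\big).$$
Divide this equation by $\rho\max\{\theta_i,\theta_{k-q}\}$. The factor $e_i$ on the right becomes $1$ for $i=k-n$. For the other indices it becomes at most $\rho_i/\rho\le\eta$. Thus (2.1) is equivalent to
$$\Big[\frac{E_1}{\rho\theta_{k-q}},\frac{E_2}{\rho}\Big]\big(Z_k+O(\eta)\big)=[-h_k,0,\dots,0]+O(\eta). \tag{4.14}$$
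Since $Z_k^{-1}=O(1/\delta)$, this system has a unique solution, and
$$E_1=-\rho\theta_{k-q}\big(h_kp_k^T+O(\eta\delta^{-2})\big),\qquad E_2=-\rho\big(h_kg_k^T+O(\eta\delta^{-2})\big). \tag{4.15}$$

Put $L=[I+E_1,E_2]$, so that $B_k=MLR^T$. Then (2.2) becomes
$$R^Ts_k=e_kL^T(LL^T+\mu_kM^{-2})^{-1}u_k=e_kL^T\big(u_k+O(\rho/\delta)\big).$$
This gives (4.11) and (4.12).

Finally, $F(x_k)+B_ks_k=O(e_k^3)$, and so
$$M^{-1}F(x_{k+1})=-[E_1,E_2]R^Ts_k+O(e_k^2)=-e_kE_1u_k+O(e_k\rho^2\delta^{-2}+e_k^2).$$
Now (4.13) follows from (4.15), the last line of (4.9), and $M(x_{k+1})=M+O(e_k)$. $\square$

**Lemma 4.4** On $\mathcal G_k$, the iterates $x_0,\dots,x_k$ exist, lie within $O(\varepsilon)$ of $\bar x$, and satisfy (4.9) and (4.10). For $0\le i<k$,
$$\frac{\theta_i}{\rho_{i-n}},\ \ \frac{e_{i+1}}{e_i\rho_{i-n}\theta_{i-q}}\ \in\ [\delta_i^3,\delta_i^{-3}], \tag{4.16}$$
$$u_{i+1}=\pm\frac{h_i}{\|h_i\|}+O(\eta_i^{1/2}),\qquad w_i=\pm\frac{g_i}{\|g_i\|}+O(\eta_i^{1/2}). \tag{4.17}$$
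On $\bigcap_k\mathcal G_k$, the sequence $\tau^{-k}\log(1/\theta_k)$ has a finite positive limit.

**Proof** We use induction on $k$. Put
$$a_i=\frac{\log\theta_i}{\log\varepsilon}-\alpha_i,\qquad b_i=\frac{\log e_i}{\log\varepsilon}-\beta_i.$$
These numbers vanish for $i<0$. Also $|b_0|\le\kappa$, because $\delta_0\varepsilon\le e_0\le C\varepsilon$. If (4.16) holds for $i<k$, then Lemma 4.2(a) applies with $\lambda=6\kappa$. Hence all the scales defined so far satisfy
$$\theta_i=\varepsilon^{\alpha_i+O(\kappa\tau^i)},\qquad\rho_i=\varepsilon^{\alpha_{i+n}+O(\kappa\tau^i)},\qquad e_i=\varepsilon^{\alpha_i+\alpha_{i+n}+O(\kappa\tau^i)}.$$
For small $\kappa$, Lemma 4.2(b) yields (4.9). Moreover, $\sum_{i=0}^k e_i\le2e_0$, so the iterates stay within $O(\varepsilon)$ of $\bar x$.

If iteration $k$ is regular, Lemma 4.3 applies. By (4.7), the vectors $(h_k^Tu_k)g_k$ and $(p_k^Tu_k)h_k$ have norms in $[\delta_k^2,C/\delta_k]$. This proves (4.16) and (4.17) for $i=k$. Since $\rho_{k-n}\le\eta_k$, (4.11) and (4.16) give (4.10) for $i=k$.

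The last assertion follows from both parts of Lemma 4.2 when $\kappa$ is small. $\square$

The tangential directions have a rigid structure, which keeps them from degenerating.

**Lemma 4.5** On $\mathcal G_k$,
$$\min_\pm\|w_{j+n+q}\pm w_j\|\le\eta_j^{1/4}\qquad(0\le j<k-n-q).$$
If $k\ge3n$, then $|W_j|\ge\delta_{3n}/2$ for $0\le j\le k-m$.

**Proof** The case $m=1$ is trivial. Otherwise, consider the $m-1$ vectors $w_i$ with $j+q<i<j+n$. Since $|W_{j+q}|\ge d_{j+n+q}\ge\delta_{j+n+q}$, the matrix they form has least singular value at least $\delta_{j+n+q}/C$.

By (4.6), $g_{j+n+q}^Tw_i=0$ and $g_i^Tw_j=0$ for each of these indices $i$. By (4.17), both $w_{j+n+q}$ and $w_j$ therefore have inner products $O(\eta_j^{1/2})$ with all $m-1$ vectors. So both lie within $O(\eta_j^{1/2}/\delta_{j+n+q})$ of a unit normal to the same hyperplane. This proves the first assertion.

For $0\le j<n+q$, we have $|W_j|\ge d_{j+n}\ge\delta_{3n}$. Every later $|W_j|$ differs from one of these numbers by $O(\sum_i\eta_i^{1/4})=O(\eta_0^{1/4})$. $\square$

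## 5. Local convergence

It remains to show that, with high probability, every iteration is regular. We remove a small set of initial data at each iteration, as in the parameter exclusion arguments of dynamical systems. The basic tool is the multivariate Remez inequality.

**Lemma 5.1** [3] Let $P$ be a nonzero real polynomial of degree at most $d\ge1$, and let $\mathcal B\subset\mathbf R^l$ be a convex body. Then, for $t>0$,
$$\operatorname{vol}\{z\in\mathcal B:|P(z)|\le t\max_{\mathcal B}|P|\}\le4l\,t^{1/d}\operatorname{vol}\mathcal B.$$

Write $x_0=\bar x+\varepsilon R(\bar x)(y,\xi_0)$, with $y\in\mathbf R^q$ and $\xi_0\in\mathbf R^m$. The initial data
$$\omega=\big(y,\xi_0,(u_i,w_i)_{-n\le i<0}\big)\in\mathbf R^{n(n+1)}$$
have a uniformly bounded density supported in a fixed ball. Also, $e_0u_0=-\varepsilon(y+O(\varepsilon))$.

**Lemma 5.2** For each $K$ there are $C_K,c_K>0$ such that $\Pr(\mathcal G_K)\ge1-C_K\delta_0^{c_K}$, provided that $\hat x$ is close enough to $x^*$ and that $\kappa$ and then $\varepsilon$ are small enough.

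**Proof** Replace every $H_{x_k}$ by one fixed quadratic map $H$, and consider the limit recursion
$$u_0=-y/\|y\|,\qquad u_{k+1}=h_k/\|h_k\|,\qquad w_k=g_k/\|g_k\|. \tag{5.1}$$
We first find data for which all the numbers (4.8) with $k<K$ are nonzero. Rescaling a vector of nonnegative index does not affect this property, so we may omit the normalizations.

*The case $H(u,w)=Q_{x^*}(u)$.* Here the $u_i$ do not depend on the $w_i$. Any $n+1$ consecutive vectors $u_i$ arise by applying iterates of $Q_{x^*}$ to distinct members of $u_{-n},\dots,u_0$. By Assumption 2.2, we can therefore fix $u_{-n},\dots,u_0$ so that the finitely many numbers $D_j$, $h_k^Tu_k$ and $\det h_k'$ needed below are nonzero.

For $i<0$, write $u_i=\sum_{l=1}^qc_{il}u_{i+l}$ and put
$$\tilde w_i=w_i-\sum_{1\le l\le q,\ i+l<0}c_{il}w_{i+l}.$$
This change of variables is invertible. For $i\ge0$, put $\tilde w_i=w_i=g_i$. Subtracting multiples of later columns turns the first $m$ columns of $Z_k$ into $(0,\tilde w_i)$. These operations preserve the determinant and the first row of the inverse. Hence (4.6) holds for *all* $k\ge0$, with $\tilde w_i$ and the corresponding determinants $\tilde W_j$ in place of $w_i$ and $W_j$. It suffices to make all the $\tilde W_j$ nonzero.

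Choose $\tilde w_{-n},\dots,\tilde w_{-1}$ so that $\tilde W_j\ne0$ for $-n\le j\le-m$ and
$$\det[\tilde w_i^T\tilde w_{l-q}]_{j\le i,l<0}\ne0\qquad(-m<j<0). \tag{5.2}$$
This is possible because each of these determinants is a nonzero polynomial. For (5.2), let the vectors run periodically through $|j|$ orthonormal vectors.

Now let $j>-m$, and assume that the earlier $\tilde W_{j'}$ are nonzero. Then $\tilde w_j,\dots,\tilde w_{j+m-1}$ are defined. Suppose that $\sum_{i=j}^{j+m-1}\lambda_i\tilde w_i=0$. If $j<0$, take inner products with $\tilde w_{l-q}$ for $j\le l<0$. The terms with $i\ge0$ vanish by (4.6), so (5.2) gives $\lambda_i=0$ for $i<0$. On the remaining indices $\max\{j,0\}\le i,l<j+m$, the matrix $[\tilde w_i^T\tilde w_{l-n}]$ is triangular with unit diagonal, again by (4.6). Thus all $\lambda_i$ vanish, and $\tilde W_j\ne0$.

*The case $H=H_{x^*}$.* Multiply the initial vectors $w_i$ just found by a number $t\neq0$. Up to rescaling, this has the same effect as replacing $H(u,w)$ by $H(u,tw)$. By continuity, the numbers (4.8) are nonzero for small $t$.

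*The probability estimate.* Along (5.1), the squares of the numbers (4.8) are rational functions of $\omega$ and of the coefficients of $H$. They are defined and nonzero at the point just constructed. Let $P(\omega,H)$ be the product of $\|y\|^2$ and all the numerators and denominators involved. For $\bar x$ near $x^*$, the maximum of $|P(\cdot,H_{\bar x})|$ on the fixed ball is bounded away from zero. By Lemma 5.1, outside an event of probability at most $C_K\delta_0^{c_K}$, both $\|y\|$ and all the numbers (4.8) for (5.1), with $H=H_{\bar x}$ and $k<K$, are at least $2\delta_0$.

Within distance $\delta_0^C$ of such an orbit, the maps in (5.1) and the numbers (4.8) have Lipschitz constants at most $\delta_0^{-C}$. Moreover, $H_{x_k}=H_{\bar x}+O(\varepsilon)$. By (4.17) and induction on $k<K$, the actual vectors agree up to sign with those of (5.1), with errors at most $\eta_0^{1/2}\delta_0^{-C_K}$. By (4.3), the actual numbers (4.8) are at least $\delta_0\ge\delta_k$. Finally, $\|y\|\ge2\delta_0$ gives $e_0\ge\delta_0\varepsilon$. $\square$

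For the later iterations we must follow the distribution of the $u_i$. We must also follow the position along $X^*$, because $Q_x$ depends on it. Put
$$\xi_k=V(\bar x)^T(x_k-\bar x)/\varepsilon.$$
Let $\pi(\xi)$ be the zero of $F$ near $\bar x$ with $V(\bar x)^T(\pi(\xi)-\bar x)=\varepsilon\xi$. By the inverse function theorem, $\pi$ is holomorphic and $x_k-\pi(\xi_k)=O(e_k)$.

Define $U_k=(\xi_k,u_{k-n},\dots,u_k)$, where an entry of negative index stands for the pair $(u_i,w_i)$. Then $U_k$ takes values in a product $\mathcal M_k$ of Euclidean spaces and unit spheres. We write $|E|$ for the volume of a Borel set $E\subset\mathcal M_k$.

**Lemma 5.3** There is a constant $C_1$, depending only on $n$ and $\nu$, such that
$$\Pr(\mathcal G_k\cap\{U_k\in E\})\le\delta_k^{-C_1}|E|\qquad\text{for all }k\text{ and }E.$$

**Proof** Put $r_0=\delta_0^2$ and $r_{j+1}=\delta_j^7r_j$, so that $r_j\ge\delta_j^{\,2+7/(\nu-1)}$. Fix $\omega^0\in\mathcal G_k$. Freeze the scales $e_i,\theta_i$ at their values for $\omega^0$, and use (4.4)–(4.5) to define $u_i,w_i$ for nearby complex $\omega$.

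*Holomorphic extension.* We claim that, for $j\le k$, the following hold on the complex ball of radius $r_j$ about $\omega^0$:

- the points up to $x_j$ are holomorphic, and $x_0,\dots,x_j=\bar x+O(\varepsilon)$;
- (4.10) holds for $0\le i<j$;
- the vectors $u_i$ $(i\le j)$ and $w_i$ $(i<j)$ lie within $1/10$ of their central values.

This is clear for $j=0$. Suppose that it holds for some $j<k$. On the ball of radius $\delta_j^2r_j$, the Schwarz lemma gives $d_j\ge\delta_j/2$, so Lemma 4.3 applies. With (4.16), it gives (4.10) for $i=j$ and shows that $w_j$ and $u_{j+1}$ are $O(\delta_j^{-4})$. Shrinking the radius by a further factor $\delta_j^5$ brings these two vectors within $1/10$ of their central values. Then $s_j=O(e_j)$, and the claim follows for $j+1$.

After each $u_i$ with $i\ge0$ is replaced by $u_i/(u_i^Tu_i)^{1/2}$, we obtain a holomorphic extension of $U_j$ to the ball of radius $r_j$. This extension is $O(1)$.

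*A lower bound for the derivative.* Let $\sigma_j$ be the $(\dim\mathcal M_j)$-th largest singular value of $U_j'(\omega^0)$. We show that $\sigma_j\ge r_j$. For $j=0$, this follows from $e_0u_0=-\varepsilon(y+O(\varepsilon))$ and Cauchy's estimate.

We have $\xi_{j+1}-\xi_j=O(\theta_j+e_j)$. Together with (4.13), this gives
$$U_{j+1}=\mathcal T_j(U_j)+O(\eta_j^{1/2})$$
on the ball of radius $r_{j+1}$. Here $\mathcal T_j$ keeps $\xi$, deletes the oldest vector, and appends $\pm h/(h^Th)^{1/2}$. The vector $h$ is the value of $H_{\pi(\xi)}$ (if $j<n$) or of $Q_{\pi(\xi)}$ (if $j\ge n$) at the deleted vector.

By regularity, the derivative of the appended vector with respect to the deleted one maps onto the tangent space of the sphere, with a right inverse of norm $O(1/\delta_j)$. Restricting the deleted vector to a sphere does not affect this, since the radial derivative is zero. The derivative with respect to $\xi$ is $O(1/\delta_j)$. Hence $\mathcal T_j'$, as a map between tangent spaces, has a right inverse of norm at most $\delta_j^{-3}$. Cauchy's estimate and (4.3) yield
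$$\sigma_{j+1}\ge\delta_j^3r_j-C\eta_j^{1/2}/r_{j+1}\ge r_{j+1}.$$

*Covering.* Cover $\mathcal G_k$ by $O(r_k^{-4n(n+1)})$ real balls of radius $r_k^4$ with centers in $\mathcal G_k$. On each ball, $U_k'$ varies by $O(r_k^2)$, again by Cauchy's estimate. So there is a subspace of dimension $\dim\mathcal M_k$ such that
$$\|U_k(\omega)-U_k(\omega')\|\ge\tfrac12r_k\|\omega-\omega'\|$$
on every slice of the ball parallel to that subspace. The preimage of $E$ in such a slice has volume at most $(2/r_k)^{\dim\mathcal M_k}|E|$. Integrating over the slices and summing over the balls proves the lemma. $\square$

This density bound is too weak to control iteration $k$ directly. We therefore apply it a fixed number of iterations earlier.

**Lemma 5.4** There are $K$ and $c_2,C_2>0$, independent of $\kappa$ and $\varepsilon$, such that
$$\Pr(\mathcal G_k\setminus\mathcal G_{k+1})\le C_2\delta_k^{c_2}\qquad(k\ge K).$$

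**Proof** Consider the polynomial
$$G_x(u_{k-n},\dots,u_k)=D_{k-q}\,D_{k-q+1}\,\big(u_k^TQ_x(u_{k-n})\big)\det Q_x'(u_{k-n}).$$
It is homogeneous in each vector variable, and it is nonzero for $x=x^*$. Its degree is at most $\gamma=3q+3$. By (4.1), we can choose an integer $\ell\ge1$ with
$$C_1\nu^{-\ell(n+1)}\le c_2:=\frac1{4\gamma2^\ell}.$$
Choose $K\ge n+\ell(n+1)$ with $\nu^{K-3n}\ge4$.

Let $k\ge K$ and $\omega\in\mathcal G_k\setminus\mathcal G_{k+1}$. By (4.6), $\|g_k\|\ge1$. By Lemma 4.5, $|W_{k-n}|$ and $|W_{k-n+1}|$ are at least $\delta_k^{1/2}$. Since iteration $k$ is not regular, one of the four factors of $G_{x_k}$ has modulus at most $\delta_k^{1/2}$. Hence
$$|G_{x_k}(u_{k-n},\dots,u_k)|\le C\delta_k^{1/2}.$$

Put $j=k-\ell(n+1)$ and $z=\pi(\xi_j)$. For $j\le i\le k$, we have $x_i-z=O(e_j)$. Thus (4.17) gives
$$Q_z(u_{i-n})=t_iu_{i+1}+O(\eta_j^{1/2}),\qquad|t_i|\le C\qquad(j\le i<k).$$
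Let $Q_z^\ell$ be the $\ell$-fold iterate of $Q_z$. It follows that, for $j-n\le i\le j$, the vector $Q_z^\ell(u_i)$ lies within $C_\ell\eta_j^{1/2}$ of a bounded multiple of $u_{i+\ell(n+1)}$. Homogeneity and (4.3) now give
$$\big|G_z\big(Q_z^\ell(u_{j-n}),\dots,Q_z^\ell(u_j)\big)\big|\le C_\ell\delta_k^{1/2}. \tag{5.3}$$

For fixed $z$, the expression in (5.3) is a polynomial of degree at most $\gamma2^\ell$. By Assumption 2.2 it is nonzero for $z=x^*$. Its maximum on a product of unit balls is therefore bounded away from zero for $z$ near $x^*$. If (5.3) holds for unit vectors, it continues to hold when they are shortened. Thus Lemma 5.1 also bounds its sublevel set on the product of spheres.

Integrating over the bounded range of $\xi_j$, we find that $U_j$ lies in a fixed set of volume at most $C_\ell\delta_k^{2c_2}$. Since $\delta_j^{-C_1}\le\delta_k^{-c_2}$, Lemma 5.3 at time $j$ completes the proof. $\square$

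**Theorem 5.5** Let Assumptions 2.1 and 2.2 hold. Fix $\zeta\ge0$ and exponents satisfying (3.1). Let $\tau$ be the positive root of
$$(t-1)(t^n+1)=1+t^{-q}.$$
There are a neighborhood $\mathcal N$ of $x^*$ and constants $c,\varepsilon_0>0$ with the following property. If $\hat x\in\mathcal N$, $0<\varepsilon\le\varepsilon_0$ and $\operatorname{dist}(\hat x,X^*)\le\varepsilon$, then with probability at least $1-\varepsilon^c$ all the following statements hold.

(a) The algorithm never breaks down, and $x_k$ converges to a point $x_\infty\in X^*$ with $\|x_\infty-\hat x\|=O(\varepsilon)$.

(b) The sequence $\tau^{-k}\log(1/\|x_k-x_\infty\|)$ has a finite positive limit. In particular,
$$\|x_{k+1}-x_\infty\|=\|x_k-x_\infty\|^{\tau+o(1)}.$$

(c) The model error and the general position measure satisfy
$$\|B_k-F'(x_k)\|=\Delta_k^{\frac{\tau^n}{1+\tau^n}+o(1)},\qquad\Gamma_k=\Delta_k^{\frac{\tau^{n-q}-1}{1+\tau^{-q}}+o(1)}.$$
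In particular, $\|B_k-F'(x_k)\|/\Delta_k\to\infty$.

(d) There are lines $L_j\subset\ker F'(x_\infty)$, indexed modulo $n+q$, such that the angle between $L_k$ and the projection of $s_k$ on $\ker F'(x_\infty)$ tends to zero. Any $n-q$ consecutive lines span this kernel, and $L_i\perp L_j$ whenever $q<i-j<n$.

**Proof** Take $K$ from Lemma 5.4. Then choose $\mathcal N$, $\kappa$ and $\varepsilon_0$, in this order. By Lemmas 5.2 and 5.4, the complement of $\bigcap_k\mathcal G_k$ has probability at most
$$C_K\varepsilon^{\kappa c_K}+C_2\sum_{k\ge K}\varepsilon^{\kappa c_2\nu^k}\le\varepsilon^c$$
for a suitable $c>0$. We work on $\bigcap_k\mathcal G_k$.

By Lemma 4.4, all points lie within $O(\varepsilon^{1/3})$ of $\bar x$, so they are strictly feasible. Also, $\|s_k\|\sim e_k$ and $e_{k+1}/e_k\to0$. This proves (a), and it shows that $\|x_k-x_\infty\|\sim e_k$ and $\Delta_k\sim e_{k-n}$.

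By Lemma 4.4, $\log(1/\theta_k)\sim\lambda\tau^k$ for some $\lambda>0$. Since $\log(1/\delta_k)=o(\tau^k)$, (4.16) gives
$$\log(1/\rho_{k-n})\sim\lambda\tau^k,\qquad\log(1/e_k)\sim\lambda(1+\tau^n)\tau^k.$$
This proves (b).

By (4.15), $\|B_k-F'(x_k)\|/\rho_{k-n}\in[\delta_k^3,\delta_k^{-3}]$. Undoing the row and column scaling in (4.14) gives
$$\Gamma_k\sim d_k\,\theta_{k-n}\cdots\theta_{k-q-1}.$$
Taking logarithms and using $\varphi(\tau)=0$ proves (c).

Finally, $V(x_\infty)^Ts_k=e_k\theta_k(w_k+O(\rho_k))$. By Lemma 4.5, the lines $\mathbf Rw_k$ converge along each residue class modulo $n+q$, and the $W_j$ stay away from zero. The orthogonality relations follow from (4.6) and (4.17). This proves (d). $\square$

**Remark 2** If $q=1$, then $u_i=\pm1$ for $i\ge0$, and $|G_x|$ is bounded away from zero. For a single equation, therefore, only the first $K$ iterations can fail to be regular.

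Redundant equations can be removed under a local error bound. The underlying reduction is known; see Behling and Iusem [1].

**Corollary 5.6** Let $F$ have any number of components and be analytic near a solution $x^*\in\operatorname{int}\Omega$. Suppose that $\operatorname{dist}(x,X^*)\le C\|F(x)\|$ near $x^*$, and that $J=F'(x^*)$ has rank $r$ with $0<r<n$. Let $S$ be a matrix with $r$ rows such that $SJ$ has rank $r$ and $SF$ satisfies Assumption 2.2. Then Theorem 5.5 holds for the algorithm applied to $SF$, with $r$ in place of $q$, and the limit solves $(P)$.

**Proof** It suffices to show that $F$ and $SF$ have the same zeros near $x^*$. Let $SF(x)=0$, and let $x-s$ be a solution of $(P)$ nearest to $x$. As $x\to x^*$, we have $SJs=o(\|s\|)$. Since $\ker SJ=\ker J$, it follows that $Js=o(\|s\|)$ and $F(x)=o(\|s\|)$. The error bound then forces $s=0$. $\square$

## 6. Examples

Table 1 lists rounded values of the order. Setting $q=n$ in the equation for $\tau$ recovers $\tau_n$.

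**Table 1:** The order $\tau$ and the classical secant order $\tau_n$.

| $n$ | $q=1$ | $q=2$ | $q=3$ | $\tau_n$ |
|---|---|---|---|---|
| 2 | 1.508 | | | 1.466 |
| 3 | 1.432 | 1.402 | | 1.380 |
| 4 | 1.376 | 1.354 | 1.338 | 1.325 |

**Example 1** Let $F(x)=\|x\|^2-1$ and $\Omega=\mathbf R^n$. Both assumptions hold at every solution.

For $n=2$, the order is the positive root of $t^4-t^3+t^2-2t-1$. The exponents in Theorem 5.5(c) are approximately $0.695$ and $0.305$.

For $n=4$, Theorem 5.5(d) gives five lines in a three-dimensional space, each orthogonal to its two non-neighbors. This is the *pentagramma mirificum* studied by Gauss. Its periodicity is classical; see Coxeter [7], and Fuchs and Tabachnikov [9] for related self-dual polygons.

**Example 2** Let $F(X)=X^TX-I$ for $X\in\mathbf R^{l\times p}$, where $l\ge p$ and $l\ge2$, with values in the symmetric matrices. The normal space at a solution $X$ consists of the matrices $XS$ with $S$ symmetric, and $F''(X)[X,XS]=2S$. Thus Theorem 5.5 applies at every solution, with $n=lp$ and $q=p(p+1)/2$.

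## 7. Final conclusions

Near a regular manifold of solutions, the sequential interpolation method necessarily loses general position. Under the hypotheses of Theorem 5.5, it nevertheless converges with high probability, with one evaluation per iteration and an exact order greater than $\tau_n$. Its own model errors provide the tangential sampling, so neither poisedness nor fully linear models are needed for this rate.

The result is local and assumes exact arithmetic. It concerns interior solutions of analytic systems that satisfy Assumption 2.2. It determines the order of this particular method and makes no claim of optimality among all methods. The graded initialization is used to keep the scales in (4.9) ordered from the first iteration. We have not proved that the same order is reached from $n+1$ points drawn from a single small ball.
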